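# Causal Transformers Solve the Path-Star Task in Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-star task asks a language model to pick out one arm of a star-shaped graph from a shuffled list of its edges. For arms of $M$ nodes, Frydenlund (2024) gave a RASP program with $O(\log M)$ layers for unmasked attention. The corresponding causal program takes $O(M)$ layers and needs the query to precede the graph.

We remove both restrictions. A decoder-only model with two heads and constant width solves the task in $O(\log M)$ layers. With polylogarithmic width, $1+\lceil\log_2(M-1)\rceil$ layers suffice. Both programs are deterministic, use no extra tokens, and work for every edge order and either position of the query. Finally, we show that the second count is exact: for fixed $M$, saving one layer requires a size polynomial in the number of arms.

## 1 Introduction

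When a language model fails on a simple task, a first question is whether a model of that shape could represent a solution at all. The path-star task of Bachmann and Nagarajan (2024) is a well-known case. Decoder-only models trained on it stay at chance, while Frydenlund (2024) found settings in which encoders learn it. That work also gave programs for both architectures, and offered the more involved causal program as one possible reason for the difference.

We ask how many layers a causal model really needs. We fix the task and the model in Secs. 1.1 and 1.2, explain the obstacle in Sec. 1.3, and answer the question in Sec. 2.

### 1.1 The task

A path-star graph $G$ consists of $D$ directed paths, called arms, that share only their first node $s$. Each arm has $M\ge3$ nodes, counting $s$, and nodes carry distinct labels from a set $V$. The graph is written as a list of edges `u v |` in an arbitrary order. A query $Q$, written `/ s t =`, names the final node $t$ of one arm. It is placed either before or after $G$.

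The model must then generate that arm, $R_t$, from $s$ to $t$. It *solves* the task if it predicts every token of $R_t$ correctly on every valid input. Only the second token, the leading node $l_t$, is difficult. Each later node is the unique successor of the one before it.

We write $n$ for the larger of the sequence length and the vocabulary size.

### 1.2 Causal models and their size

A *register* holds an integer of $O(\log n)$ bits. Each position starts with its token and its index. As in RASP (Weiss et al., 2021), a layer applies attention heads and then a position-wise map.

Our programs use one kind of head, the *lookup*. Position $i$ issues a query, and each position may offer a key, a score and a value. Among the positions $j\le i$ whose key equals the query, the one with the highest score supplies its value. Ties go to the latest position, and the absence of a match is reported. A lookup is an ordinary dot-product attention head at logarithmic precision (Appx. A).

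Our lower bound covers a wider class. A decoder has *capacity* $B$ if each layer has the form

$$
h_i^{\ell}=g_\ell\Big(h_i^{\ell-1},\ \bigoplus_{j\le i}\varphi_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),
$$

where $\oplus$ is a commutative and associative operation on a set of at most $2^B$ elements. The maps $g_\ell,\varphi_\ell$ are arbitrary, and $h_i^0$ is any function of the token and its index. We call a partial $\oplus$-sum a *summary*. This class includes lookups, RASP heads, and softmax attention accumulated in fixed point. In each case, $B$ is of the order of heads × dimension × precision.

### 1.3 Earlier programs, and where doubling breaks

Logarithmic depth usually comes from pointer doubling. Sanford et al. (2024a) use it under a causal mask for $k$-hop induction, where every pointer leads to an earlier position by definition. For arbitrary graphs, their constructions use unmasked attention. So do the logarithmic program of Frydenlund (2024), the connectivity construction of Merrill and Sabharwal (2025), which also uses cubic padding, and the look-ahead construction of Ma and Sojoudi (2026), whose dimension is linear in the number of nodes.

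Shuffled edges break ordinary doubling under a mask. Suppose consecutive edges of an arm are listed in places $9,1,8,2,7,3,\dots$. The first edge can see all of these. But when it asks its neighbour how the arm continues, it is asking an edge that was listed before the others and sees none of them.

The edge that does see a whole stretch of an arm is the one listed last within that stretch. To consult it, the asking edge must hold a node that the other edge also holds. This is easy if each position stores every node it has reached. Qin et al. (2025) study propagation rules of this kind and obtain between order $2^{L-1}$ and order $3^{L-1}$ reasoning steps from $L$ layers. The stored sets, however, grow to size $\Theta(M)$. Our problem is to make two edges agree on a meeting node while each remembers almost nothing.

## 2 Methods and Results

We examine three hypotheses about depth, each suggested by the answer to the one before. Table 1 collects the outcomes, and the appendices give the programs and proofs.

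| Program | Attention | Position of $Q$ | Layers | Registers per position |
|---|---|---|---|---|
| Frydenlund (2024) | unmasked | either | $O(\log M)$ | $O(1)$ |
| Frydenlund (2024) | causal | before $G$ | $O(M)$ | $O(1)$ |
| Theorem 1 | causal | either | $5\lceil\log_2(M-1)\rceil+3$ | $O(1)$ |
| Theorem 2 | causal | either | $1+\lceil\log_2(M-1)\rceil$ | $O(\log M\log^* n)$ |

*Table 1: Programs for the task with arbitrarily ordered edges.*

### 2.1 Hypothesis: a narrow causal model needs linear depth

The example above suggests that a narrow decoder must move along an arm one edge at a time. This is false.

**Theorem 1.** *For all $D$ and $M$, a decoder with $5\lceil\log_2(M-1)\rceil+3$ layers, two lookup heads per layer and $O(1)$ registers per position solves the task, for every edge order and either position of $Q$. All but three layers are repetitions of one five-layer loop body that does not depend on $D$ or $M$.*

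As the edges are read, they join pieces of an arm into longer pieces. Each piece inherits a name from its larger part, as in union by rank (Tarjan, 1975). In round $k$, pointers may rest only on the names of maximal pieces with at most $2^k$ nodes. These names are the meeting nodes. Each round jumps over pieces twice, detects which pieces are complete, and moves the pointers to names of the next scale.

Alternating jumps with the absorption of small pieces is an idea from parallel tree contraction (Miller and Reif, 1985). Here the tree is not given, and no edge may read a later one. The proof is in Appx. C.

### 2.2 Alternative hypothesis: shuffling costs a constant factor

Theorem 1 spends five layers on each doubling. One might expect some such overhead to be the price of finding meeting nodes. Polylogarithmic width removes it entirely.

**Theorem 2.** *Let $w=\log M\cdot\log^* n$. For all $D$ and $M$, a decoder with*

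$$1+\lceil\log_2(M-1)\rceil$$

*layers, $O(w)$ lookup heads per layer and $O(w)$ registers per position solves the task, for every edge order and either position of $Q$. Its capacity is $O(w^2\log n)$.*

Each edge keeps a short sketch of the path it knows. If one path overlaps the end of another, even in a single node, their sketches share a node. The sketch of their union can be computed from the two sketches. Hence doubling proceeds as fast as if whole paths were stored.

The sketch is a form of locally consistent parsing, which is built on deterministic coin tossing (Cole and Vishkin, 1986) and was developed for dynamic strings (Mehlhorn et al., 1997; Alstrup et al., 2000). We use its boundary nodes as attention keys. The proof is in Appx. D.

### 2.3 Alternative hypothesis: a further layer can be saved

Frydenlund (2024) expected, without proof, that no constant-depth program exists. Logarithmic lower bounds for related tasks were obtained under a conjecture on parallel computation (Sanford et al., 2024a) or an assumption on what a layer can propagate (Fagnou et al., 2024). Unconditional bounds were given for one-layer induction heads (Sanford et al., 2024b) and for a sequential composition task in multi-layer decoders (Chen et al., 2024).

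We adapt the method of Chen et al. to show that Theorem 2 cannot be improved.

**Theorem 3.** *Let $1\le L\le\lceil\log_2(M-1)\rceil$ and $k=2^{L-1}$. Fix either position of $Q$. If an $L$-layer decoder of capacity $B$ predicts $l_t$ on every input with $D$ arms of $M$ nodes, then*

$$B>\frac{D^{1/(2\cdot4^k)}}{k\,2^{k+2}}.$$

The proof is in Appx. E. Together, Theorems 2 and 3 give the following.

**Corollary 4.** *Fix $M\ge3$ and let $D\to\infty$, with $|V|$ polynomial in $D$. The least depth at which decoders of capacity $D^{o(1)}$ solve the task is exactly $1+\lceil\log_2(M-1)\rceil$.*

## 3 Conclusion

The exponential gap between the known causal and unmasked programs was not inherent. A causal model of constant width needs only logarithmically many layers, and it can do all of its work on the graph before it sees the query.

At polylogarithmic width the depth is now known exactly. For $M=5$, the arm length in the experiments of Frydenlund (2024), it is three. The hard inputs of Theorem 3 can list the edges of the target arm in path order, separated by edges of other arms. Shuffling the edges further therefore costs no additional layer.

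## 4 Limitations

Our results concern what decoders can represent. We ran no experiments and make no claim that training finds these programs. As in RASP, we count layers, heads and registers and leave position-wise maps unrestricted, although ours run in time polynomial in the number of bits they read.

We do not know whether constant width can attain the depth of Theorem 2. Theorem 3 is a worst-case bound for $D$ large relative to $M$. It does not cover encoders, uniformly random edge orders, or attention with unrounded real sums.

## A Model Details

**Lookups as attention.** Let $\alpha_i$ be the query at position $i$, and let $\beta_j,\gamma_j$ be the key and score at position $j$. A position with no key uses a reserved one that is never queried. Take the logit

$$-\lambda(\alpha_i-\beta_j)^2+n\gamma_j+j,$$

where $\lambda=\mathrm{poly}(n)$ is a multiple of $n$ that exceeds the range of $n\gamma_j+j$. Up to a term independent of $j$, this is the inner product of $(\alpha_i,1)$ with $(2\lambda\beta_j,\,-\lambda\beta_j^2+n\gamma_j+j)$.

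The logits are distinct integers. If there is a match, the largest logit belongs to the required position. Including $\beta_j$ in the value lets position $i$ detect that there is none. After scaling the logits by $O(\log n)$, softmax returns each register of the selected value to within $1/4$, so rounding recovers it.

**Lookups in RASP.** Theorem 1 uses only zero scores. Such a lookup takes two successive steps with the causal primitives used by Frydenlund (2024). First use `sel_width` to compute

$$c_i=|\{j\le i:\beta_j=\alpha_i\}|,\qquad c'_j=|\{j'\le j:\beta_{j'}=\beta_j\}|.$$

Then use `kqv` to match $(\alpha_i,c_i)$ with $(\beta_j,c'_j)$. Thus Theorem 1 also gives an $O(\log M)$ program in that language.

**Capacity.** For a lookup, $\oplus$ is the lexicographic maximum of tuples (match, score, position, value). For a RASP head, it adds counts and integer values. For softmax with weights and weighted values rounded to fixed point, as in Ma and Sojoudi (2026, Definition 3.1), it adds numerators and denominators. Sums are taken modulo a number large enough to prevent overflow. Several heads use the product of their operations.

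## B Edges and Clusters

**The first layer and the easy tokens.** For fixed $D$ and $M$, the index of a position determines its role in the input. In layer 1, one lookup does three jobs:

- the token `v` of each edge `u v |` copies $u$;
- the position just before $R_t$ copies $s$ from $Q$, and later outputs it;
- the first position of $R_t$, which we call the *answer position*, copies $t$ from $Q$.

We identify an edge $x=(u_x,v_x)$, with tail $u_x$ and head $v_x$, with the position of its token $v_x$. From layer 2 on, only edges offer keys. In the last layer, one head lets each remaining position of $R_t$ look up the successor of its own node, and it outputs EOS if there is none. It remains to compute $l_t$ at the answer position.

**Clusters.** Draw each arm from left to right, starting at its own copy of $s$. The programs see only the shared label $s$, and we will check that this causes no false steps.

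The *sides* $C^-(x)$ and $C^+(x)$ of an edge $x$ are the components of $u_x$ and $v_x$ in the graph of edges listed before $x$. Let $C(x)$ be the path formed by $x$ and its two sides. A *cluster* is a single node or a path $C(x)$. Its size $|C|$ is its number of nodes.

The clusters of an arm form a binary tree in which the children of $C(x)$ are the sides of $x$. This is the Cartesian tree of the listing order (Vuillemin, 1980). Any two clusters are nested or disjoint. Each cluster other than a whole arm is a side of exactly one edge, its *parent edge*. The definition also gives:

**(F)** If $y$ is listed before $x$ and $C(y)$ meets a side of $x$, then $C(y)$ lies inside that side.

Whenever an edge stores a node, it also stores the signed distance to that node along the arm. Two edges that store the same node, other than $s$, can translate each other's distances. We leave these additions implicit.

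## C The Constant-Width Program

### C.1 Names, blocks and walks

The *rank* of a cluster $C$ is $\lceil\log_2|C|\rceil$. The *light* side of an edge is the side of smaller rank, or the left side if the ranks tie. The other side is *heavy*. A single node is its own *name*, and $C(x)$ takes the name of the heavy side of $x$. Hence:

**(N)** The clusters named $v$ form a chain starting at $\{v\}$, and only the largest of them can be a light side. In particular, at most one edge has a light side named $v$.

The cluster $\{s\}$ is always light, so no other cluster is named $s$.

Fix a *scale* $k\ge0$. A cluster is *small* if its size is at most $2^k$, and *large* otherwise. An edge $x$ is large if $C(x)$ is large. A *block* is a maximal small cluster. Blocks partition each arm, and the large edges are exactly those between consecutive blocks. Every large cluster is a union of blocks, and every small side of a large edge is a block.

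A block with parent edge $y$ *drains across* $y$ if it is the light side of $y$. Otherwise it is a *sink*. In that case both sides of $y$ are small, so

$$2^k<|C(y)|\le2^{k+1}.\tag{1}$$

**Lemma 5.** *Let $C$ be a large cluster.*

*(a) List its blocks $A_1,A_2,\dots$ from either end. There is a first sink $A_h$, and $A_1,\dots,A_{h-1}$ all drain away from that end.*

*(b) If $|C|\le2^{k+1}$, the large clusters inside $C$ form a chain and all have the name of $C$. There is exactly one sink in $C$, and it has that name too.*

*Proof.* (a) Induct on $|C|$, and write $C=C(y)$. If the near side of $y$ is large, apply induction to it. If it is small and heavy, it is a sink. If it is small and light, it drains across $y$. The far side is then either small, hence a sink, or large, and induction applies.

(b) No edge inside $C$ has two large sides, so every large side inside $C$ is heavy. The large clusters therefore form a chain with a common name. The only sink is the heavy side of the last edge of this chain. ∎

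For a large side of an edge $x$, list its blocks moving away from $x$. We call $A_1,\dots,A_h$ the *walk* of that side, and $|A_1|+\dots+|A_i|$ the *reach* of $A_i$. If $A_i$ drains across $y$, the heavy side of $y$ is either the sink $A_h$ or a large side with walk $A_{i+1},\dots,A_h$.

No block on a walk is named $s$. A rightward walk avoids $s$, and a block $\{s\}$ drains to the right, so it cannot lie on a leftward walk.

### C.2 The program

Each edge keeps a pointer $p$ for each of its two sides. The invariant at scale $k$ is as follows.

1. Each edge knows which of its sides are small. If it has a small side, it is *committed* and knows which side is light.
2. For a small side, $p$ is its name. The edge also stores the far end of that side, and hence its size. If that end is $s$, it stores the leading node of the arm with it.
3. For a large side, $p$ names a block on its walk whose reach exceeds $2^{k-1}$.

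For a committed edge $y$, write `key(y)` and `link(y)` for the pointers of its light and heavy sides.

Layer 2 establishes the invariant at scale 0. A side is a single node exactly when no earlier edge continues from that endpoint, which is one lookup per side. Set the pointers to $u_x$ and $v_x$. If the left side is small, store $v_x$ with its end $u_x$.

Listing 1 passes from scale $k$ to scale $k+1$. Each numbered line is one layer, with one head per direction. All lookups in a layer read the previous layer's values, and a register holds $2^k$.

```
for each side σ of x that is marked large, with pointer p:

 1  look up a committed y with key(y) = p
    if found: p <- link(y)

 2  repeat line 1

 3  look up the latest committed y with light side σ and link(y) = p
    if found: e <- far end of the light side of y
              (with its leading node, if it has one)
    else:     e <- p

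 4  look up an edge that continues from e in direction σ
    if there is none, and the path from the σ-endpoint of x to e
    has at most 2^(k+1) nodes:
        mark the side small and store e as its far end
    if x is uncommitted and now has a small side:
        take that side as light, preferring the left

 5  if the side is still marked large:
        look up y with |C(y)| <= 2^(k+1) and key(y) = p
        if found: p <- link(y)
```

*Listing 1: The loop body.*

### C.3 Proof of Theorem 1

Assume the invariant at scale $k$, and let $C=C^\sigma(x)$ be large. Throughout, $p$ names a block on a walk, so $p\ne s$ and all matches to $p$ lie on the arm of $x$.

**Lines 1 and 2.** Suppose $p$ names a draining block. Its parent edge $y$ is committed and lies inside $C$, so it precedes $x$. By (N), it is the only match.

Suppose instead that $p$ names the sink. The sink is heavy, so the largest cluster named $p$ strictly contains it and is large. No committed edge then has key $p$, and the pointer stays where it is.

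After a jump across $y$, the pointer is either at the sink, or its reach is the sum of the previous reaches for $x$ and $y$. So the statement "every pointer of a large side is at its sink or has reach above $\theta$" passes from $\theta$ to $2\theta$. After two jumps it holds with $\theta=2^{k+1}$. Lemma 5(b) and item 2 of the invariant now give:

**(P)** Every side of size at most $2^{k+1}$ has its own name as its pointer.

**Line 3.** A match $y$ differs from $x$, since $x$ is not committed to its large side. It has $p\in C(y)$, so $C(y)\subseteq C$ by (F). Thus $e\in C$ in all cases, and its distance from $x$ is known.

Suppose $|C|\le2^{k+1}$. Every edge $y$ inside $C$ is committed, and by (P), `link(y)` is the name of $C(y)$. The edges of $C$ with link $p$ are therefore those met by descending from $C$ through heavy sides.

During this descent, the end in direction $\sigma$ does not change until we meet an edge whose light side is $\sigma$. At that edge, it is the far end of the light side. The first such edge in the descent is the latest in the list. If there is no such edge, the descent finishes at $\{p\}$ and the end is $p$. In both cases, $e$ is the far end of $C$.

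If $e=s$, then a match was found, because $p\neq s$. The leading node is copied with it.

**Line 4.** The edge $x$ cannot continue from $e\in C$ in direction $\sigma$, and $e\ne s$ when $\sigma$ points right. So the lookup fails exactly when $e$ is the far end of $C$. The side is therefore marked small exactly when $|C|\le2^{k+1}$.

A newly small side has rank $k+1$, so an uncommitted edge chooses its light side correctly. Together with (P), this gives items 1 and 2 at scale $k+1$. Each edge $y$ also now knows whether $|C(y)|\le2^{k+1}$.

**Line 5.** Suppose $|C|>2^{k+1}$. Let $A$ be the block named $p$ at scale $k$, and let $A'\subseteq C$ be the block containing it at scale $k+1$. We first show that line 5 leaves the pointer at the name of $A'$.

- If $A'$ is already named $p$, then by (N) a light side named $p$ contains $A'$. Its parent edge has $|C(y)|>2^{k+1}$ by the maximality of $A'$, so there is no match.
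- Otherwise $A'\neq A$, so $A'$ is large at scale $k$. By Lemma 5(b), $A$ is the light side of an edge $y$ inside $A'$, and $C(y)$ has the name of $A'$. This edge is the unique match. By (P), its link is that name.

Next, $A'$ lies on the new walk. Consider an edge $y$ between $x$ and $A'$ that is large at scale $k+1$. It separates consecutive blocks of the old walk, so the nearer of these is its light side. That side is still small, so it is still a block and still drains across $y$. Hence no sink precedes $A'$.

Finally, the reach of $A'$ exceeds $2^k$. Either the reach of $A$ already exceeded $2^{k+1}$, or $A$ was a sink. In the latter case, (1) shows that $|A'|>2^k$. This proves item 3 at scale $k+1$.

**Readout.** Every side has at most $M-1$ nodes. After $K=\lceil\log_2(M-1)\rceil$ rounds, all sides are therefore small. The last-listed edge of the target arm stores the ends $s$ and $t$, together with $l_t$. The answer position looks up the latest edge whose right end is $t$ and outputs its leading node. The total number of layers is $2+5K+1$. ∎

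## D The Depth-Optimal Program

### D.1 Sketches

Cole and Vishkin (1986) give a deterministic algorithm that computes a maximal independent set of a directed cycle in $O(\log^* n)$ rounds of communication between neighbours, given distinct labels from a set of size $n$. We use it in the following form.

There are an integer $1\le r=O(\log^* n)$ and an efficiently computable rule that selects or rejects the centre of a window of $2r+1$ labels. Apply the rule to all full windows of a sequence of distinct labels. Then no two adjacent centres are selected, and at least one of any three consecutive centres is selected.

For a path $P$, let $P^0$ be its sequence of nodes, and let $P^{j+1}$ be the sequence of centres selected in $P^j$. Put $c=2r+2$ and $J=\lfloor\log_2M\rfloor$. Three facts follow.

- We have $|P^{j+1}|\le|P^j|/2$, so $P^j$ is empty for $j>J$.
- If $P^{j+1}$ is empty, then $|P^j|\le c$.
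- If $P$ is a prefix of $U$, then $P^j$ is a prefix of $U^j$, by induction on $j$. The same holds for suffixes.

The *sketch* $S(P)$ lists the first $c$ and last $c$ nodes of each $P^j$, $0\le j\le J$, with their offsets along $P$. A shorter sequence is listed in full. The sketch occupies $O(w)$ registers.

Say that $P'$ *extends $P$ to the right* if they are intersecting subpaths of one arm, $P'$ does not start to the left of $P$, and $P'$ ends strictly to the right of $P$.

**Lemma 6.** *Suppose $P'$ extends $P$ to the right, and let $U=P\cup P'$.*

*(a) For some $j$, the last node of $P^j$ is among the first $c$ nodes of $P'^j$.*

*(b) The sketch $S(U)$ can be computed from $S(P)$, $S(P')$ and the offset between the paths, in time polynomial in their bit length.*

*The mirror-image statements hold for extensions to the left.*

*Proof.* (a) The overlap $O=P\cap P'$ is a nonempty suffix of $P$ and a prefix of $P'$. Take the largest $j$ for which $O^j$ is nonempty. Then $|O^j|\le c$, and $O^j$ is a suffix of $P^j$ and a prefix of $P'^j$. Its last node is the required one.

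(b) The sequence $U^j$ has $P^j$ as a prefix and $P'^j$ as a suffix. Let $\Gamma_j$ consist of its nodes that belong to neither. We compute $\Gamma_j$ by induction, starting from $\Gamma_0=\varnothing$.

The nodes of $\Gamma_{j+1}$ are the selected centres of those windows of $U^j$ that lie neither within $P^j$ nor within $P'^j$. If $P^j$ and $P'^j$ share at least $c$ nodes, there are no such windows. The stored offsets tell us whether this is the case.

Otherwise, take the last $c$ nodes of $P^j$, the nodes of $\Gamma_j$, and the first $c$ nodes of $P'^j$. Their union is a run of consecutive nodes of $U^j$. It contains every window in question, since such a window meets $P^j$ only in its last $2r$ nodes and $P'^j$ only in its first $2r$. Applying the rule to these windows gives $\Gamma_{j+1}$. Moreover $|\Gamma_{j+1}|\le\lceil(|\Gamma_j|+2c)/2\rceil$, so $|\Gamma_j|\le2c$ for all $j$.

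The first $c$ nodes of $U^j$ are the $c$ leftmost among $\Gamma_j$ and the first $c$ nodes of each of $P^j$ and $P'^j$. The last $c$ nodes are found symmetrically. ∎

### D.2 The program

After layer 1, each edge $x$ holds the sketch of the path $P_x=(u_x,v_x)$. Every later layer runs Listing 2 and its mirror image in parallel, and merges both results using Lemma 6(b).

```
for each level j = 0..J and each i = 1..c, one head:
    query at x:  last node of P_x^j
    key at y:    i-th node of P_y^j
    score at y:  distance from that node to the right end of P_y
    value at y:  S(P_y)

among the returned paths, take one that ends farthest to the right
if it ends strictly to the right of P_x, merge it into P_x
```

*Listing 2: One rightward doubling step.*

The answer position holds the sketch of a path $P_*$, initially the single node $t$. It runs only the leftward step and offers no keys. The program uses $O(cJ)=O(w)$ heads, each returning $O(w)$ registers.

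### D.3 Proof of Theorem 2

We prove the following after layer $1+k$, for every edge $x$:

> The path $P_x$ lies in $C(x)$ and contains $x$. In each direction, it either reaches the end of $C(x)$ or contains at least $2^k-1$ edges beyond $x$.

This holds for $k=0$. Assume it for $k$.

**Every merge is valid.** A rightward query is never $s$, so its matches lie on the arm of $x$. A leftward query can equal $s$, but no returned path then ends strictly farther left, and the result is discarded.

Suppose a returned path $P_y$ ends strictly to the right of $P_x$. Then $y\ne x$, so $y$ precedes $x$. The cluster $C(y)$ meets $P_x$, so by (F) it lies in one side of $x$, which must be $C^+(x)$. Hence $P_y$ extends $P_x$ to the right and their union lies in $C(x)$. The matched node supplies the offset needed in Lemma 6(b). The leftward case is symmetric.

**Every layer makes enough progress.** Suppose $P_x$ does not reach the right end of $C(x)$. Let $Y$ be the next $2^k$ edges of $C(x)$ after $P_x$, or all remaining edges if there are fewer. Let $z$ be the edge of $Y$ listed last.

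Then $z$ precedes $x$, and all of $Y$ lies in $C(z)$. By the induction hypothesis, $P_z$ contains all of $Y$. It lies in $C^+(x)$ by (F), so it extends $P_x$ to the right.

By Lemma 6(a), $z$ is a match in at least one head. The choice of score ensures that this head returns a path ending at least as far right as $P_z$. Thus $P_x$ gains all of $Y$. It now reaches the end of $C(x)$ or has at least $(2^k-1)+2^k=2^{k+1}-1$ edges beyond $x$. The same holds on the left.

**Readout.** The answer position sees the entire target arm, and no subpath of that arm goes past $t$. The same two arguments show that, after layer $1+k$, the path $P_*$ either starts at $s$ or has at least $2^k-1$ edges.

For $k=\lceil\log_2(M-1)\rceil$ we have $2^k-1\ge M-2$. So $P_*$ starts at $l_t$ or at $s$. Its first two nodes are in its sketch. The answer position outputs the first if it differs from $s$, and the second otherwise. ∎

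## E The Lower Bound

Following Chen et al. (2024), we cut the input into segments whose lengths decrease rapidly. We then restrict late segments to a few values while keeping a dense set of values for early ones. We must also keep every input a path-star graph, and show that the first layer makes no progress along an arm.

### E.1 A selection lemma

The density of a subset of a finite product is the fraction of that product which it occupies. The next lemma is an instance of dependent random choice (Fox and Sudakov, 2011).

**Lemma 7.** *Let $R\subseteq\mathbb Z_q^U\times\Omega$ have density at least $2^{-\Delta}$, and let $I\subseteq U$ satisfy $|I|\ge\Delta+1$. Then there are $Z\subseteq\mathbb Z_q^U$ and $R'\subseteq\Omega$ with $Z\times R'\subseteq R$ such that $|Z|\le q$, the density of $R'$ is at least $2^{-q\Delta-1}$, and*

$$|\{(u,z(u)):u\in I,\ z\in Z\}|\ge q|I|/4.$$

*Proof.* Form $Z$ from $q$ independent uniform samples, and let $R'=\{\omega:Z\times\{\omega\}\subseteq R\}$. By Jensen's inequality, the expected density of $R'$ is at least $2^{-q\Delta}$.

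Fix $S\subseteq I\times\mathbb Z_q$ with $|S|\le q|I|/4$, and let $S_u$ be its fibre over $u$. By the AM–GM inequality, all sampled pairs lie in $S$ with probability

$$\prod_{u\in I}(|S_u|/q)^q\le4^{-q|I|}.$$

There are at most $2^{q|I|}$ such sets. So the displayed bound in the lemma fails with probability at most $2^{-q|I|}\le2^{-q\Delta-1}$. The other outcomes contribute at least $2^{-q\Delta-1}$ to the expected density, and one of them is as required. ∎

### E.2 The hard inputs

The assumption on $L$ gives $k=2^{L-1}\le M-2$. Put $\Lambda=(k2^{k+2}B)^2$ and suppose, for a contradiction, that $D\ge\Lambda^{4^k}$. Set $N_0=5$ and $T_0=1$. For $1\le i\le k$, define

$$q_i=4^{k+1}k^2BN_{i-1},\qquad T_i=q_iT_{i-1},\qquad E_i=BN_{i-1}^2,\qquad N_i=N_{i-1}+3E_iT_i.$$

Since $T_{i-1}\le N_{i-1}$, we have $N_i\le\Lambda N_{i-1}^4$. As $\Lambda^{1/3}N_0\le\Lambda$, it follows that $N_k\le\Lambda^{4^k}\le D$.

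The *height* of a node other than $s$ is its distance to the final node of its arm. Reserve $D$ labels for each height $0,\dots,M-2$, and fix a target $t$ of height 0. The input is arranged as

$$\text{fixed prefix},\quad\text{segment }k,\quad\dots,\quad\text{segment }1,\quad\text{segment }0.$$

For $i\ge1$, segment $i$ holds $E_iT_i\le D$ edges from height $i$ to height $i-1$. Segment 0 holds the tokens after $G$, up to and including the answer position. Segments $0,\dots,i$ have at most $N_i$ tokens in total.

We construct segments $1,\dots,k$ in this order, together with sets $U_i$ of $T_i$ nodes of height $i$. Start with $U_0=\{t\}$.

Divide segment $i$ into $E_iT_{i-1}$ groups of $q_i$ edges. Each group has its own tails $a_0,\dots,a_{q_i-1}$, labelled now, and its own heads $b_0,\dots,b_{q_i-1}$, labelled below. It also has a shift $y\in\mathbb Z_{q_i}$, and its $m$-th edge is $(a_{m+y},b_m)$. Only the tail tokens depend on the shifts.

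The tokens of segments $0,\dots,i-1$ have at most $N_{i-1}^2$ possible initial states in total. For each state, consider the layer-1 summary received from the tail tokens of segment $i$. These summaries take at most $E_i$ bits together. They are therefore constant on some set $Y$ of shift vectors with density at least $2^{-E_i}$.

Split the groups into $E_i$ batches of $T_{i-1}$ groups each. The set $Y$ lies in the product of its projections onto the batches. So one of these projections, $A_i$, has density at least $1/2$. For each $z_i\in A_i$, fix one extension in $Y$, which determines all shifts of the segment.

Now give the heads distinct labels of height $i-1$, so that the nodes $b_0$ of the chosen batch are exactly $U_{i-1}$. Let $U_i$ be the set of tails of that batch. We may identify

$$A_i\subseteq\Omega_i:=\mathbb Z_{q_i}^{U_{i-1}},\qquad U_i=U_{i-1}\times\mathbb Z_{q_i},$$

so that the predecessor of $u\in U_{i-1}$ is $(u,z_i(u))$.

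Complete the graph with fixed matchings between the remaining nodes of consecutive heights, and with edges from $s$ to all nodes of height $M-2$. List these edges in the prefix, starting with the greatest height. Every $(z_1,\dots,z_k)\in A_1\times\dots\times A_k$ now gives a valid input.

The prefix has constant states in all layers. By the choice of the sets $Y$:

**(L1)** After layer 1, the states of segment $a\ge1$ depend only on $z_a$, and those of segment 0 are constant.

### E.3 Proof of Theorem 3

Write $d(a,\ell)=a+2^{\ell-1}-1$. Start with $X_0=R_0=A_1\times\dots\times A_k$. We construct nested nonempty sets

$$X_j=Z_1\times\dots\times Z_j\times R_j,\qquad R_j\subseteq\Omega_{j+1}\times\dots\times\Omega_k,\qquad |Z_i|\le q_i.$$

Let $I_j\subseteq U_j$ be the set of nodes that occur at height $j$ on the target arm, over inputs in $X_j$. We maintain four properties on $X_j$.

1. If $d(a,\ell)\le j$, the layer-$\ell$ states of segment $a$ depend only on $z_1,\dots,z_{d(a,\ell)}$.
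2. If $d(a,\ell)\le j-1$ and $\ell<L$, the layer-$(\ell+1)$ summaries that tokens of segment $a$ receive from segments numbered above $d(a,\ell)+1$ depend only on $z_1,\dots,z_{d(a,\ell)}$.
3. $|I_j|\ge T_j/4^j$.
4. For $j\ge1$, the density of $R_j$ is at least $2^{-\Delta_j}$, where

$$\Delta_1=k+BN_0,\qquad\Delta_j=q_j\Delta_{j-1}+1+BN_{j-1}T_{j-1}.$$

For $j=0$ these follow from (L1). Put $\Delta_0=0$. At each step, $\Delta_j/T_j$ increases by at most $2kBN_{j-1}/q_j=1/(2k4^k)$. Hence $\Delta_j\le T_j/(2\cdot4^k)$. For $j\ge1$ we also have $T_j/4^k\ge2$, so property 3 implies

$$|I_j|\ge\Delta_j+1.\tag{2}$$

**Choosing $Z_j$.** For $j=1$, take $Z_1=A_1$ and $R'=A_2\times\dots\times A_k$. Then $|I_1|\ge q_1/2$, and $R'$ has density at least $2^{-k}$.

For $j\ge2$, apply Lemma 7 to $R_{j-1}$ and $I_{j-1}$, as (2) permits. It gives $Z_j$ and a set $R'$ of density at least $2^{-q_j\Delta_{j-1}-1}$. It also gives $|I_j|\ge q_j|I_{j-1}|/4$, which is property 3.

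**Fixing distant summaries.** Consider the pairs $(a,\ell)$ with $d(a,\ell)=j-1$ and $\ell<L$. Each segment $a$ occurs in at most one such pair. By property 1 at the previous step, each of its tokens has at most $|Z_1|\cdots|Z_{j-1}|\le T_{j-1}$ possible layer-$\ell$ states. This gives at most $N_{j-1}T_{j-1}$ combinations of a token and a state.

For each combination, the next layer's summary from segments numbered above $j$ is a function of $z_{j+1},\dots,z_k$ alone, by causality. Let $R_j$ be a largest subset of $R'$ on which all these summaries are constant. The density falls by a factor of at most $2^{BN_{j-1}T_{j-1}}$, which gives property 4. Property 2 now holds for the new pairs, and it is inherited for the others.

**Propagating dependence.** We prove property 1 by induction on $\ell$. The case $\ell=1$ is (L1). Suppose $d(a,\ell+1)\le j$, and put $b=d(a,\ell)+1\le j$. In layer $\ell+1$, a token of segment $a$ reads three parts of the input.

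- The prefix contributes a summary determined by the token's own layer-$\ell$ state.
- Segments numbered above $b$ contribute a summary determined by $z_1,\dots,z_{b-1}$, by property 2.
- Segments $a,\dots,b$ have layer-$\ell$ states determined by $z_1,\dots,z_{d(b,\ell)}$, by the induction on $\ell$.

Since $d(b,\ell)=a+2^\ell-1=d(a,\ell+1)$, property 1 follows. This completes step $j$.

**The contradiction.** We have $d(0,L)=k-1$. On $X_k$, the prediction is therefore a function of $z_1,\dots,z_{k-1}$, and takes at most $T_{k-1}$ values. Distinct nodes of height $k$ lead back to distinct leading nodes through the fixed edges. So the correct answer takes

$$|I_k|\ge T_{k-1}q_k/4^k>T_{k-1}$$

values, and the decoder errs on some input. Hence $D<\Lambda^{4^k}=(k2^{k+2}B)^{2\cdot4^k}$, which is the stated bound. ∎
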